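\documentclass[preprint, authoryear, 11pt]{elsarticle}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\Cells}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\idle}{\operatorname{idle}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}
\title{Copositive Prices for Electric Vehicle Charging\\ without a Strong Duality Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A charging station must decide which electric vehicles receive a plug and how much power each one draws. Jiang, Zhou, Taylor and Alizadeh recently priced these decisions with a copositive dual. They proved that, if strong duality holds, no single user gains by leaving the optimal assignment. We remove the assumption and strengthen the conclusion. We give a smaller copositive dual that has zero gap and an optimal solution on every instance. Each optimal solution yields a revenue-adequate tariff under which no group of users gains by leaving any optimal assignment, even with side payments and power profiles of their own choosing. We characterize the resulting access prices exactly. The change of dual is necessary. For the dual as originally stated, the assumption holds if and only if the linear relaxation is already exact. Moreover, its multipliers are always nonnegative, and the largest share of a user's best-response welfare that nonnegative multipliers can guarantee is exactly $2/3$. Finally, from an optimal assignment we compute in linear time an individually rational tariff whose congestion surcharges sum to the optimal welfare. No smaller fraction of the optimal welfare suffices in general.
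\end{abstract}

\begin{keyword}
electric vehicle charging \sep copositive programming \sep pricing mechanism \sep dual attainment
\end{keyword}
\end{frontmatter}

\section{Introduction}

At a public charging station, an electric vehicle (EV) either holds one unit of EV supply equipment (EVSE) for its whole stay or is turned away. The best allocation therefore solves a mixed-integer linear program (MILP), and prices taken from the linear programming (LP) relaxation need not persuade users to accept it. \citet{jiang2026} address this by writing the MILP as a completely positive program (CPP) and reading prices from a dual copositive program (COP). Their mechanism, copositive marginal pricing (CMP), covers the operator's costs. Their main theorem (Theorem~2 of that paper) states that, \emph{if strong duality holds}, every user has nonnegative welfare and no user gains from a unilateral deviation.

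In this paper, we prove a stronger statement for every instance. We eliminate the power variables, lift the remaining packing problem, and keep a multiplier for the corner entry of the lifted matrix. The resulting COP always has zero gap and an optimal solution. Every optimal solution defines a tariff that supports all optimal assignments at once, against joint deviations by any group of users (Theorem~\ref{thm:main}). The tariff consists of the energy cost, an access price for each EVSE and time slot, and a surcharge for claiming a slot that someone else also claims. The optimal access prices are exactly those under which no set of slots costs more than the welfare lost by closing it.

We then determine the reach of the original mechanism. For the dual written by \citet{jiang2026}, their hypothesis holds precisely when the LP relaxation is exact, and in that case their prices are among ours (Theorem~\ref{thm:scope}). The hypothesis fails on the five-user example of their paper. Restoring the corner multiplier does not repair this example, because the dual then has no optimal solution.

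Large enough surcharges deter any encroachment on occupied slots, so it also matters how small they can be. We answer this question sharply in two ways (Theorems~\ref{thm:fast} and~\ref{thm:tight}). First, surcharges that sum to the optimal welfare always suffice for individual rationality, and no smaller fraction of it does. Second, the sign constraints of the original dual cap each surcharge at twice the access price. Under this cap, every user can be guaranteed $2/3$ of their best-response welfare, and no larger share is possible in general.

\noindent\textbf{Related Work:} Our results draw on work on pricing indivisible resources and on copositive duality.

\textbf{Pricing mechanisms:} Market-clearing item prices exist exactly when the natural LP relaxation of the allocation problem has no gap \citep{bikhchandani1997}. For fixed time windows, identical machines give a flow problem, while machine-dependent eligibility makes the problem NP-hard \citep{arkin1987}. When item prices fail, one can price whole bundles \citep{wurman2000}, or charge outsiders more for an item than its holder. The second approach is the two-price equilibrium of \citet{feldman2022}, which generalizes the conditional equilibrium of \citet{fu2012}. Against unilateral deviations our tariffs are of this kind, and the total surcharge divided by welfare corresponds to the discrepancy of \citet{feldman2022}. Our Lemma~\ref{lem:q} derives prices from local optimality, an idea that \citet{babaioff2018} used for submodular valuations.

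\textbf{Copositive programming and pricing:} The CPP reformulation is due to \citet{burer2009}, and its use for pricing to \citet{guo2026a}. For bounded problems, the dual with a corner multiplier has zero gap \citep{brown2024,cifuentes2024}. This does not by itself give prices, since the dual optimum need not be attained \citep{cifuentes2024}. \citet{ghosh2026} relate copositive prices in unit commitment to subgradients of the value function. \citet{guo2026b} bound lost opportunity costs by the gap of a semidefinite relaxation, and our Lemma~\ref{lem:gap} is a bound of the same type for groups. Our lifting is a weighted stable set formulation in the tradition of \citet{motzkin1965}, \citet{gibbons1997} and \citet{deklerk2002}. We prove attainment with the mass-shifting argument of Motzkin and Straus. The link to incentives is that the Lagrangian is a potential in the sense of \citet{rosenthal1973}.

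Section~\ref{sec:form} states the model and both duals, and Section~\ref{sec:mech} defines the mechanism. Section~\ref{sec:main} contains the main theorem and the comparison with the original dual. Section~\ref{sec:approx} gives tariffs that avoid solving a COP, together with matching lower bounds. Section~\ref{sec:example} works through an example. The longer proofs are in the appendices.

\section*{Notation}
\begin{align*}
& \I,\ \J,\ \T && \text{Users, EVSEs and time slots, of sizes $I$, $J$ and $T$}\\
& \Cells=\J\times\T && \text{Set of \emph{cells}; a cell is one EVSE during one slot}\\
& v_i,\ e_i>0 && \text{Valuation and energy request of user $i$}\\
& W_i=[[t_i^-,t_i^+]] && \text{Parking window of user $i$, with indicator $s_i(t)$}\\
& \pi(t)>0,\ G_j(t)\ge0 && \text{Grid price and capacity of EVSE $j$ in slot $t$}\\
& x_{ij},\ p_j(t) && \text{Assignment and energy variables}\\
& \mu_{jt},\ \kappa_{jt} && \text{Access price and surcharge of cell $(j,t)$}
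\end{align*}

We write $[[a,b]]$ for $\{a,\dots,b\}$. For a vector $\bm\mu$ indexed by cells, $\mu(R)$ is its sum over $R\subseteq\Cells$, and $\mu_j(W)=\sum_{t\in W}\mu_{jt}$. The copositive cone $\mathcal C_n$ consists of the symmetric matrices whose quadratic form is nonnegative on $\R^n_+$. Its dual $\mathcal C_n^*$ is generated by the matrices $\bm y\bm y^\top$ with $\bm y\in\R^n_+$.

\section{Problem Formulation}\label{sec:form}

We use the offline model of \citet{jiang2026}, in which the operator knows all requests and solves
\begin{subequations}\label{eq:milp}
\begin{align}
V^*=\max_{\bm x,\bm p}\quad & \sum_{i,j}v_ix_{ij}-\sum_{j,t}\pi(t)p_j(t)\label{eq:obj}\\
\text{s.t.}\quad & \sum_{t\in W_i}p_j(t)\ge e_ix_{ij} && \forall i,j,\label{eq:energy}\\
& \sum_i s_i(t)x_{ij}\le1 && \forall j,t,\\
& 0\le p_j(t)\le G_j(t) && \forall j,t,\\
& \sum_jx_{ij}\le1 && \forall i,\\
& x_{ij}\in\{0,1\} && \forall i,j.
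\end{align}
\end{subequations}

\subsection{Standard MILP Formulation and the Original Dual}

With slack variables, the linear constraints read $\bm z=(\bm x,\bm p,\bm\phi,\bm\psi,\bm\zeta,\bm\xi)\ge\bm0$ and
\begin{align*}
&\text{family 1:}\quad e_ix_{ij}-\sum_{t\in W_i}p_j(t)+\phi_{ij}=0, &&\text{family 2:}\quad \sum_is_i(t)x_{ij}+\psi_{jt}=1,\\
&\text{family 3:}\quad p_j(t)+\zeta_{jt}=G_j(t), &&\text{family 4:}\quad \sum_jx_{ij}+\xi_i=1.
\end{align*}
Write these rows as $\bm h_\ell^\top\bm z=b_\ell$, and write the objective \eqref{eq:obj} as $\omega(\bm z)$. Each row has a multiplier $\lambda_\ell$ and its square has a multiplier $\Lambda_\ell$. A superscript indicates the family. The dual of \citet[problem (4) and Appendix~B]{jiang2026}, with signs chosen so that it bounds $V^*$ from above, is
\begin{equation}\label{eq:cop0}
\begin{aligned}
(\mathrm{COP}_0)\quad\min_{\bm\lambda,\bm\Lambda,\bm\delta}\quad&\sum_\ell\big(\lambda_\ell b_\ell+\Lambda_\ell b_\ell^2\big)\qquad\text{s.t.}\quad F_0(\bm z)\ge0\quad\forall\bm z\ge\bm0,\\
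\text{where}\quad&F_0(\bm z)=\sum_\ell\big(\lambda_\ell\bm h_\ell^\top\bm z+\Lambda_\ell(\bm h_\ell^\top\bm z)^2\big)+\sum_{i,j}\delta_{ij}(x_{ij}-x_{ij}^2)-\omega(\bm z).
\end{aligned}
\end{equation}
The constraint says that the coefficient matrix of $F_0$ is copositive. That paper also imposes a complementary slackness equation, which every feasible solution of value $V^*$ satisfies automatically. CMP is built from an optimal solution of \eqref{eq:cop0}, so its strong duality hypothesis amounts to
\begin{equation}\label{eq:SD}
\text{$(\mathrm{COP}_0)$ has a feasible solution of value $V^*$.}\tag{SD}
\end{equation}

The polynomial $F_0$ has no constant term, because no multiplier is attached to the corner entry of the lifted matrix. Letting a single slack vary while all other variables are zero shows that every feasible solution has $\bm\lambda,\bm\Lambda\ge\bm0$. This is Lemma~1 of \citet{jiang2026}.

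\subsection{Packing Formulation}

Let $\E$ be the set of \emph{options}, that is, pairs $(i,j)$ with $\sum_{t\in W_i}G_j(t)\ge e_i$. Each option has an energy cost and a net value,
\[
c_{ij}=\min\Big\{\sum_{t\in W_i}\pi(t)p(t):\ \sum_{t\in W_i}p(t)\ge e_i,\ 0\le p(t)\le G_j(t)\Big\},\qquad w_{ij}=v_i-c_{ij}.
\]
The minimum is found by filling the cheapest slots first.

A \emph{profile} is a vector $\bm x\in\{0,1\}^\E$ in which each user selects at most one option. A profile is a \emph{feasible assignment} if no cell is claimed twice, and $\idle(\bm x)$ is its set of unclaimed cells. In a feasible assignment the windows on each EVSE are disjoint, and \eqref{eq:energy} is vacuous when $x_{ij}=0$. The optimization over $\bm p$ therefore separates by user, and the least grid cost is $\sum c_{ij}x_{ij}$. Hence
\[
V^*=\max\{\bm w^\top\bm x:\ \bm x\text{ is a feasible assignment}\},
\]
with the same optimal assignments as \eqref{eq:milp}. For $R\subseteq\Cells$, let $V(R)$ be this maximum under the extra condition $R\subseteq\idle(\bm x)$. Thus $V^*-V(R)$ is the welfare lost by closing the cells in $R$.

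\subsection{CPP Representation}

Let $\K$ be the disjoint union of $\Cells$ and $\I$. For a cell $k=(j,t)$, let $\E_k$ be the set of options $(i,j)$ with $t\in W_i$. For a user $k=i$, let $\E_k$ be the set of that user's options. A set of options is a feasible assignment exactly when it meets each $\E_k$ at most once. Put
\[
n_k(\bm x)=\sum_{a\in\E_k}x_a,\qquad N_k(\bm x)=\sum_{\{a,b\}\subseteq\E_k}x_ax_b,
\]
where $\{a,b\}$ runs over unordered pairs of distinct options. Our lifted problem, with multipliers in parentheses, is
\begin{equation}\label{eq:cpp}
\begin{aligned}
(\mathrm{CPP})\quad\max\quad&\bm w^\top\bm x\\
\text{s.t.}\quad&n_k(\bm x)\le1&&\forall k\in\K&&(\mu_k)\\
&\textstyle\sum_{\{a,b\}\subseteq\E_k}X_{ab}\le0&&\forall k\in\K&&(\kappa_k)\\
&X_{aa}=x_a&&\forall a\in\E&&(\eta_a)\\
&y_0=1&&&&(\theta)\\
&\begin{bmatrix}y_0&\bm x^\top\\ \bm x&X\end{bmatrix}\in\mathcal C^*_{|\E|+1}.
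\end{aligned}
\end{equation}
Define the polynomial
\[
F(\bm x)=\theta-\bm w^\top\bm x+\sum_{k\in\K}\big(\mu_kn_k(\bm x)+\kappa_kN_k(\bm x)\big)+\sum_{a\in\E}\eta_a(x_a^2-x_a),
\]
and let $\Omega$ be the symmetric matrix whose quadratic form at $(1,\bm x)$ equals $F(\bm x)$. The dual of \eqref{eq:cpp} is
\begin{equation}\label{eq:cop}
(\mathrm{COP})\quad\min\quad\theta+\sum_{k\in\K}\mu_k\qquad\text{s.t.}\quad\mu_k,\kappa_k\ge0\ \ \forall k\in\K,\qquad\Omega\in\mathcal C_{|\E|+1}.
\end{equation}
By homogeneity and continuity, $\Omega$ is copositive if and only if $F\ge0$ on $\R^\E_+$. Evaluating $F$ at an optimal assignment shows that every feasible solution has value at least $V^*$. The order of $\Omega$ is at most $IJ+1$, compared with $2IJ+3JT+I+1$ in \eqref{eq:cop0}.

\section{Our Pricing Mechanism}\label{sec:mech}

\begin{definition}[Tariffs and CMP-P]\label{def:tariff}
A \emph{tariff} is a pair $\bm\mu,\bm\kappa\in\R_+^{\Cells}$. At a profile $\bm x$, a user $i$ who selects EVSE $j$ pays
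\begin{equation}\label{eq:pay}
\rho_i(\bm x)=c_{ij}+\mu_j(W_i)+\sum_{t\in W_i}\kappa_{jt}\sum_{l\ne i}s_l(t)x_{lj}
\end{equation}
and has welfare $U_i(\bm x)=v_i-\rho_i(\bm x)$. A user who selects nothing has $\rho_i=U_i=0$. The mechanism \emph{CMP-P} (CMP for the packing formulation) posts the cell multipliers $\mu_{jt},\kappa_{jt}$ of an optimal solution of \eqref{eq:cop}.
\end{definition}

The three terms in \eqref{eq:pay} are the energy cost, the access charge and the congestion surcharge. The surcharge vanishes at every feasible assignment. As in \citet{jiang2026}, a deviating user may claim occupied cells and is still counted as served. Charging $c_{ij}$ allows that user the most favorable power profile.

\begin{definition}[Rationality]\label{def:rational}
Let $\bm x^*$ be a feasible assignment and let $0<\beta\le1$.
\begin{enumerate}
\item A tariff is \emph{$\beta$-rational} at $\bm x^*$ if $U_i(\bm x^*)\ge\beta\,U_i(\bm x)$ for every user $i$ and every profile $\bm x$ that agrees with $\bm x^*$ outside $i$. It is \emph{individually rational} if this holds with $\beta=1$.
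\item A tariff is \emph{group rational} at $\bm x^*$ if $\sum_{i\in S}U_i(\bm x^*)\ge\sum_{i\in S}U_i(\bm x)$ for every $S\subseteq\I$ and every profile $\bm x$ that agrees with $\bm x^*$ outside $S$.
\end{enumerate}
\end{definition}

Users may opt out, so each property implies $U_i(\bm x^*)\ge0$. Group rationality implies individual rationality. It compares total welfare, so it also excludes deviations financed by side payments.

\textbf{Relation to CMP:} Fix an optimal solution $\bm z^*$ of the MILP. The original CMP payment \citep[Definition~1]{jiang2026} is \eqref{eq:pay} with
\begin{equation}\label{eq:dict}
\mu_{jt}=\lambda^2_{jt}+\Lambda^2_{jt}+\big(\lambda^3_{jt}+G_j(t)\Lambda^3_{jt}\big)p_j^*(t),\qquad\kappa_{jt}=2\Lambda^2_{jt},
\end{equation}
apart from two conventions. First, CMP lets user $i$ move to EVSE $j$ only if the planned profile $p_j^*$ already delivers $e_i$ during $W_i$, and it bills $\sum_{t\in W_i}\pi(t)p_j^*(t)\ge c_{ij}$ for energy. Second, it also levies $\kappa_{jt}$ on cells that are idle in $\bm x^*$.

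Neither convention changes the payments at $\bm x^*$, and both can only make deviations less attractive. Every tariff arises from \eqref{eq:dict}, by taking $\Lambda^2_{jt}=\kappa_{jt}/2$, $\lambda^2_{jt}=\mu_{jt}-\kappa_{jt}/2$ and $\lambda^3_{jt}=\Lambda^3_{jt}=0$. Our guarantees at optimal assignments therefore hold for the original payment formula as well. If the multipliers are nonnegative, as they are in \eqref{eq:cop0}, then \eqref{eq:dict} forces
\begin{equation}\label{eq:cap}
\bm\kappa\le2\bm\mu .
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Revenue Adequacy}

\begin{theorem}[Revenue Adequacy]\label{thm:revenue}
Consider any tariff and any feasible assignment $\bm x$, served at least cost. Each user pays at least the cost of their own energy, and the operator's profit is $\mu(\Cells\setminus\idle(\bm x))\ge0$.
\end{theorem}

\begin{proof}
A user on EVSE $j$ pays $c_{ij}+\mu_j(W_i)$. The grid cost is $\sum c_{ij}x_{ij}$, and each occupied cell belongs to exactly one user.
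\end{proof}

\subsection{Individual and Group Rationality}

The first lemma turns a dual bound into a bound on incentives. It requires neither the dual solution nor the assignment to be optimal.

\begin{lemma}\label{lem:gap}
Take the tariff of a feasible solution of \eqref{eq:cop} with value $D$. Let $\bar{\bm x}$ be a feasible assignment, let $S\subseteq\I$, and let $\bm x$ be a profile that agrees with $\bar{\bm x}$ outside $S$. Then
\[
\sum_{i\in S}\big(U_i(\bm x)-U_i(\bar{\bm x})\big)+\mu(\idle(\bar{\bm x}))\le D-\bm w^\top\bar{\bm x}.
\]
\end{lemma}

The second lemma constructs optimal dual solutions explicitly.

\begin{lemma}\label{lem:cert}
Suppose that $\bm\mu\in\R_+^{\Cells}$ satisfies
\begin{equation}\label{eq:marginal}
\mu(R)\le V^*-V(R)\qquad\forall R\subseteq\Cells.
\end{equation}
Set $\mu_i=0$ for $i\in\I$, and
\[
\theta=V^*-\mu(\Cells),\qquad\eta_{ij}=\max\{0,\,w_{ij}-\mu_j(W_i)\},\qquad\kappa_k=2\max_{a\in\E_k}\eta_a,
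\]
where an empty maximum is zero. These multipliers are feasible for \eqref{eq:cop} and have value $V^*$.
\end{lemma}

Both lemmas are proved in \ref{app:lemmas}. Together they give our main result.

\begin{theorem}[Group Rationality]\label{thm:main}
The following hold for every instance of \eqref{eq:milp}.
\begin{enumerate}
\item Problem \eqref{eq:cop} has an optimal solution, and its value is $V^*$.
\item For every optimal solution of \eqref{eq:cop} and every optimal assignment $\bm x^*$, the CMP-P tariff is group rational at $\bm x^*$, and its access price is zero on $\idle(\bm x^*)$. In particular, every user has nonnegative welfare and no user gains by deviating.
\item For $\bm\mu\in\R_+^{\Cells}$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\bm\mu$ is the access price vector of an optimal solution of \eqref{eq:cop};
\item[(b)] for some optimal assignment $\bm x^*$ and some $\bm\kappa\ge\bm0$, the tariff $(\bm\mu,\bm\kappa)$ is group rational at $\bm x^*$ and $\mu(\idle(\bm x^*))=0$;
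\item[(c)] $\bm\mu$ satisfies \eqref{eq:marginal}.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
The vector $\bm\mu=\bm0$ satisfies \eqref{eq:marginal}. Lemma~\ref{lem:cert} and weak duality therefore give claim~1.

For claim~2, apply Lemma~\ref{lem:gap} with $\bar{\bm x}=\bm x^*$, so that the right-hand side is zero. The choice $S=\emptyset$ gives $\mu(\idle(\bm x^*))=0$, and an arbitrary $S$ gives group rationality.

In claim~3, (a) implies (b) by claim~2, and (c) implies (a) by Lemma~\ref{lem:cert}. Assume (b) and fix $R\subseteq\Cells$. The users' total welfare at $\bm x^*$ is $V^*-\mu(\Cells)$. If they all move to a feasible assignment that attains $V(R)$, they pay no surcharge and their total welfare is at least $V(R)-\mu(\Cells\setminus R)$. Group rationality with $S=\I$ now gives \eqref{eq:marginal}.
\end{proof}

Claim~3 shows in what sense these are marginal prices. For example, a cell can carry a positive access price if and only if every optimal assignment occupies it. The optimal access prices form a polytope that contains $\bm0$. The operator may choose any point of it, such as one that maximizes the profit $\mu(\Cells)$. The proofs do not use that the windows are intervals.

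\subsection{Scope of the Strong Duality Assumption}

The next theorem identifies the instances covered by the earlier result and shows that Theorem~\ref{thm:main} contains it. The proof is in \ref{app:theorems}.

\begin{theorem}\label{thm:scope}
Condition \eqref{eq:SD} holds if and only if the LP relaxation of \eqref{eq:milp} has value $V^*$. In that case, for every optimal solution of \eqref{eq:cop0}, the tariff \eqref{eq:dict} is the tariff of an optimal solution of \eqref{eq:cop}.
\end{theorem}

Thus, whenever \eqref{eq:SD} holds, the ordinary LP multipliers are already optimal for \eqref{eq:cop0}. Theorem~\ref{thm:main} extends the guarantee to all instances with an integrality gap.

\section{Approximation Techniques}\label{sec:approx}

Optimizing over the copositive cone is hard in general. We give two ways to avoid it.

\subsection{Semidefinite Restriction}

The standard inner approximation \citep{parrilo2000} requires $\Omega$ to be the sum of a positive semidefinite matrix and an entrywise nonnegative matrix. For their version of this restriction, CMP-RS, \citet{jiang2026} prove revenue adequacy and study incentives numerically. For \eqref{eq:cop} we can also bound the incentives.

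\begin{corollary}\label{cor:sdp}
Take a feasible solution of the semidefinite restriction of \eqref{eq:cop} with value $D$, and any feasible assignment $\bar{\bm x}$. The tariff is revenue-adequate, and no group gains more than $D-\bm w^\top\bar{\bm x}$ by leaving $\bar{\bm x}$. If $G_j(t)$ does not depend on $j$, the restriction has a solution of value $V^*$ with $\bm\kappa=\bm0$, and all its optimal solutions satisfy claim~2 of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
The first part follows from Theorem~\ref{thm:revenue} and Lemma~\ref{lem:gap}. The second uses the classical integrality of interval scheduling on identical machines. Discard the users without options and write $w_i=w_{ij}$. Consider
\[
\max\Big\{\sum_iw_iy_i:\ \sum_is_i(t)y_i\le J\ \ \forall t,\quad\bm0\le\bm y\le\bm1\Big\}.
\]
The columns of $(s_i(t))_{t,i}$ have consecutive ones, so the LP has an integral optimum. The selected users fit on $J$ EVSEs when placed in order of arrival, so the LP value is $V^*$. Duality gives $u_i,\nu_t\ge0$ with $u_i+\sum_{t\in W_i}\nu_t\ge w_i$ and $\sum_iu_i+J\sum_t\nu_t=V^*$. Set $\mu_i=u_i$, $\mu_{jt}=\nu_t$, and all other multipliers to zero. Then $\Omega$ is entrywise nonnegative and the value is $V^*$. Every optimal solution of the restriction is therefore optimal for \eqref{eq:cop}.
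\end{proof}

\subsection{Linear-Time Tariffs with Small Surcharges}

The surcharges in Lemma~\ref{lem:cert} can be large on every cell. If only unilateral deviations matter, it is enough to spread each served user's net value over that user's own window. Fix an optimal assignment $\bm x^*$ and put $w_i^*=\sum_jw_{ij}x_{ij}^*$.

\begin{lemma}\label{lem:q}
Given $\bm w$ and $\bm x^*$, one can compute in $O(J(I+T))$ arithmetic operations a vector $\bm q\in\R_+^{\Cells}$ that vanishes on $\idle(\bm x^*)$ and satisfies, for all $(i,j)\in\E$,
\[
q_j(W_i)=w_i^*\quad\text{if }x_{ij}^*=1,\qquad q_j(W_i)\ge w_{ij}-w_i^*\quad\text{if }x_{ij}^*=0.
\]
In particular, $q(\Cells)=V^*$.
\end{lemma}

\begin{theorem}\label{thm:fast}
For every instance and every $\sigma\in[0,1)$, the tariff $\bm\mu=\sigma\bm q$, $\bm\kappa=(1-\sigma)\bm q$ is $(1-\sigma)$-rational at $\bm x^*$ and gives the operator profit $\sigma V^*$. In particular:
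\begin{enumerate}
\item For $\sigma=0$, it is individually rational and $\kappa(\Cells)=V^*$.
\item For $\sigma=1/3$, it is $2/3$-rational. It arises through \eqref{eq:dict} from the nonnegative multipliers $\Lambda^2_{jt}=q_{jt}/3$ and $\lambda^2_{jt}=\lambda^3_{jt}=\Lambda^3_{jt}=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:q}, $U_i(\bm x^*)=(1-\sigma)w_i^*\ge0$. Suppose that user $i$ selects an option $(i,j)$ with $x^*_{ij}=0$. An occupied cell costs $\mu_{jt}+\kappa_{jt}=q_{jt}$, and an idle cell costs $0=q_{jt}$. The resulting welfare is $w_{ij}-q_j(W_i)\le w_i^*$. Opting out gives zero. This proves $(1-\sigma)$-rationality, and Theorem~\ref{thm:revenue} gives the profit.
\end{proof}

These tariffs need not be optimal for \eqref{eq:cop} or group rational. Their constants, however, cannot be improved.

\begin{theorem}[Tightness]\label{thm:tight}
For every $n\ge2$ there is an instance with $V^*=n^2+2n-1$ and a unique optimal assignment $\bm x^*$ that has the following properties.
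\begin{enumerate}
\item Every tariff that is individually rational at $\bm x^*$ has $\kappa(\Cells)\ge n^2-3n+1$.
\item Let $\sigma\in(0,1]$. If a tariff with $\bm\mu\ge\sigma(\bm\mu+\bm\kappa)$ is $\beta$-rational at $\bm x^*$, then
\[
\beta\Big(n^2-\frac{2n-1}{\sigma}\Big)\le n^2-\sigma n(n-1).
\]
\end{enumerate}
Both statements also hold under the two conventions of the original CMP payment.
\end{theorem}

The proof is in \ref{app:theorems}. As $n\to\infty$, the first bound is $(1-o(1))V^*$ and the second becomes $\beta\le1-\sigma+o(1)$. Both match Theorem~\ref{thm:fast}.

The cap \eqref{eq:cap} is the case $\sigma=1/3$. Hence $2/3$ is the exact worst-case guarantee of the CMP formula with nonnegative multipliers. Already for $n=19$ the bound reads $\beta\le247/250$, so no feasible solution of \eqref{eq:cop0} makes CMP individually rational on that instance. The same applies to the variants CMP-R and CMP-RS of \citet{jiang2026}, whose multipliers are also nonnegative. An unconditional theorem therefore requires a different dual.

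\section{Numerical Example}\label{sec:example}

The small instance of \citet[Table~1]{jiang2026} can be solved by hand. It has three EVSEs, six slots, $G_j(t)=10$ and $\pi(t)=t/10$. Table~\ref{tab:ex} lists the users and the costs computed from these data. All windows contain slots $1$, $2$ and $3$, so at most three users are served. The optimal assignments serve users $1$, $3$ and $4$ in any arrangement, and $V^*=7.7$.

\begin{table}[ht]
\centering
\caption{Requests, Energy Costs and Net Values}\label{tab:ex}
\begin{tabular}{c|c|c|c|c|c}
\hline
User $i$ & $v_i$ & $e_i$ & $W_i$ & $c_{ij}$ & $w_{ij}$\\
\hline
1 & 2 & 3 & $[[1,3]]$ & 0.3 & 1.7\\
2 & 2 & 6 & $[[1,3]]$ & 0.6 & 1.4\\
3 & 5 & 8 & $[[1,3]]$ & 0.8 & 4.2\\
4 & 4 & 16 & $[[1,5]]$ & 2.2 & 1.8\\
5 & 2 & 7 & $[[1,5]]$ & 0.7 & 1.3\\
\hline
\end{tabular}
\end{table}

\subsection{CMP Mechanism}

Set $x_{ij}=1/3$ for $i\in\{1,3,4\}$ and all $j$, set $p_j(1)=16/3$ for all $j$, and set the other entries of $\bm x$ and $\bm p$ to zero. This point is feasible for the LP relaxation and has value $11-1.6=9.4>V^*$. By Theorem~\ref{thm:scope}, \eqref{eq:SD} fails.

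Now restore the corner multiplier, by adding a free constant $\theta$ to both $F_0$ and the objective of \eqref{eq:cop0}. The linear constraints define a bounded set and imply $x_{ij}\le1$, so this dual has value $V^*$ \citep[Theorems~2 and~3(a) of the arXiv version]{cifuentes2024}. We show that the value is not attained.

If it were, every optimal $\bm z$ would minimize $\theta+F_0$ over the orthant, so the partial derivatives in its positive coordinates would vanish. Put $\gamma_\ell=\lambda_\ell+2\Lambda_\ell b_\ell$. At every feasible $\bm z$ and for $t=1,2$,
\[
\frac{\partial F_0}{\partial\zeta_{1t}}=\gamma^3_{1t},\qquad\frac{\partial F_0}{\partial p_1(t)}=\pi(t)+\gamma^3_{1t}-\sum_i\gamma^1_{i1}.
\]
An optimum with user~1 on EVSE~1 has $\zeta_{11},\zeta_{12}>0$, so $\gamma^3_{11}=\gamma^3_{12}=0$. An optimum with user~4 on EVSE~1 has $p_1(1),p_1(2)>0$. This gives $\pi(1)=\sum_i\gamma^1_{i1}=\pi(2)$, which is false.

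\subsection{CMP-P Mechanism}

The matrix in \eqref{eq:cop} has order $16$, against $90$ in \eqref{eq:cop0}. Closing a single cell with $t\ge4$ costs no welfare. Closing any of the first three slots on one, two or three EVSEs costs $1.7$, $3.5$ or $7.7$, respectively. By Theorem~\ref{thm:main}, the optimal access prices are exactly the vectors $\bm\mu\ge\bm0$ with
\[
\mu_{j1}+\mu_{j2}+\mu_{j3}\le1.7,\qquad\mu_{j4}=\mu_{j5}=\mu_{j6}=0\qquad\forall j.
\]
The choice $\mu_{j1}=1.7$ for all $j$ gives the largest profit, $5.1$, and needs no surcharge. Users $1$, $3$ and $4$ then pay $2.0$, $2.5$ and $3.9$, and users $2$ and $5$ prefer to stay out.

\section{Conclusion}

Copositive prices for EV charging can be obtained without a strong duality assumption. The dual of the packing formulation always has an optimal solution, and each such solution gives a revenue-adequate and group rational tariff. The earlier guarantee is the special case in which the LP relaxation is exact. We have also determined the worst-case total surcharge needed for individual rationality, and the worst-case loss caused by capping surcharges.

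Like the earlier work, we assume that requests are known in advance, and we make no claim about truthful reporting. Our elimination of the power variables relies on each EVSE having its own power limit. Shared network limits and online arrivals remain open.

\appendix

\section{Helping Lemmas}\label{app:lemmas}

Given access prices, put $r_{ij}=w_{ij}-\mu_j(W_i)$. Every feasible assignment $\bar{\bm x}$ satisfies
\begin{equation}\label{eq:r}
\bm r^\top\bar{\bm x}=\bm w^\top\bar{\bm x}-\mu(\Cells)+\mu(\idle(\bar{\bm x})).
\end{equation}

\noindent\textbf{Proof of Lemma~\ref{lem:gap}}
\begin{proof}
At the profile $\bm x$ we have $x_a^2=x_a$ for each option, and $N_i(\bm x)=0$ and $n_i(\bm x)\le1$ for each user. Thus $F(\bm x)\ge0$ gives
\begin{equation}\label{eq:pot}
\bm r^\top\bm x-\sum_{k\in\Cells}\kappa_kN_k(\bm x)\le\theta+\sum_{i\in\I}\mu_i=D-\mu(\Cells).
\end{equation}
For a cell $k$, the number $N_k(\bm x)$ counts the pairs of users who both claim $k$. Each such pair contains a member of $S$, because the other users follow the feasible assignment $\bar{\bm x}$. Each member of the pair pays $\kappa_k$ on account of the other. The group therefore pays at least $\sum_{k\in\Cells}\kappa_kN_k(\bm x)$ in surcharges at $\bm x$, and it pays none at $\bar{\bm x}$. Since the two profiles agree outside $S$,
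\[
\sum_{i\in S}\big(U_i(\bm x)-U_i(\bar{\bm x})\big)\le\bm r^\top\bm x-\sum_{k\in\Cells}\kappa_kN_k(\bm x)-\bm r^\top\bar{\bm x}.
\]
Substituting \eqref{eq:pot} and \eqref{eq:r} proves the lemma.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:cert}}
\begin{proof}
The value is $\theta+\mu(\Cells)=V^*$, and the sign constraints hold. It remains to show that $F\ge0$ on $\R_+^\E$.

Let $\bar{\bm x}$ be a feasible assignment and let $R=\idle(\bar{\bm x})$. Then $\bm w^\top\bar{\bm x}\le V(R)\le V^*-\mu(R)$, so \eqref{eq:r} gives $\bm r^\top\bar{\bm x}\le\theta$. Deleting the options with $r_a<0$ preserves feasibility. Since $\eta_a=\max\{0,r_a\}$, it follows that
\begin{equation}\label{eq:eta}
\bm\eta^\top\bar{\bm x}\le\theta\qquad\text{for every feasible assignment }\bar{\bm x}.
\end{equation}

For $\bm x\ge\bm0$, the inequality $\bm r\le\bm\eta$ gives
\[
F(\bm x)\ge g(\bm x):=\theta+\sum_{a\in\E}\eta_a(x_a^2-2x_a)+\sum_{k\in\K}\kappa_kN_k(\bm x).
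\]
Suppose that $x_a,x_b>0$ for two distinct options in a common set $\E_k$. Replace $(x_a,x_b)$ by $(x_a+\tau,x_b-\tau)$, where $\tau\in[-x_a,x_b]$. Along this segment $g$ is a polynomial in $\tau$ of degree at most two, and the coefficient of $\tau^2$ is
\[
\eta_a+\eta_b-\sum_{k:\,a,b\in\E_k}\kappa_k\le0 .
\]
So $g$ is concave on the segment and has a minimum at an endpoint. Moving there shrinks the support of $\bm x$ and does not increase $g$.

After finitely many such moves we reach a point $\bm x'\ge\bm0$ whose support $A$ meets each $\E_k$ at most once. Then $A$ is a feasible assignment and every $N_k(\bm x')$ is zero. Using $y^2-2y\ge-1$ and \eqref{eq:eta},
\[
F(\bm x)\ge g(\bm x')\ge\theta-\sum_{a\in A}\eta_a\ge0.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:q}}
\begin{proof}
Fix an EVSE $j$, and consider only the users $i$ with $(i,j)\in\E$. Put $\hat w_i=w_{ij}$ if $x^*_{ij}=1$, and $\hat w_i=w_{ij}-w_i^*$ otherwise. Let $f(t)$ be the largest total weight $\sum_{i\in S}\hat w_i$ of a set $S$ of users whose windows are pairwise disjoint and contained in $[[1,t]]$. Then $f(0)=0$ and
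\[
f(t)=\max\Big\{f(t-1),\ \max_{i:\,t_i^+=t}\big(f(t_i^--1)+\hat w_i\big)\Big\}.
\]
This standard recursion takes $O(I+T)$ operations. Define $q_{jt}=f(t)-f(t-1)\ge0$. For every user under consideration,
\begin{equation}\label{eq:cover}
q_j(W_i)=f(t_i^+)-f(t_i^--1)\ge\hat w_i .
\end{equation}

Let $S_j$ be the set of users that $\bm x^*$ places on $j$. We claim that $f(T)=\sum_{i\in S_j}w_{ij}$. The set $S_j$ itself shows that $f(T)$ is at least this sum. Conversely, take any set $S$ with disjoint windows. Modify $\bm x^*$ by emptying EVSE $j$, removing the members of $S$ from the other EVSEs, and placing $S$ on $j$. The result is feasible, and the welfare changes by $\sum_{i\in S}\hat w_i-\sum_{i\in S_j}w_{ij}$. This change is nonpositive because $\bm x^*$ is optimal, which proves the claim.

The windows of $S_j$ are disjoint, so \eqref{eq:cover} gives
\[
\sum_{i\in S_j}w_{ij}\le\sum_{i\in S_j}q_j(W_i)\le\sum_{t\in\T}q_{jt}=f(T)=\sum_{i\in S_j}w_{ij}.
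\]
Equality holds throughout. Hence $q_j(W_i)=w_i^*$ for $i\in S_j$, and $q_{jt}=0$ on idle cells. For $i\notin S_j$, the required inequality is \eqref{eq:cover}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:scope} and~\ref{thm:tight}}\label{app:theorems}

\noindent\textbf{Proof of Theorem~\ref{thm:scope}}
\begin{proof}
The dual of the LP relaxation minimizes $\sum_\ell y_\ell b_\ell$ over $\bm y\ge\bm0$ subject to
\begin{align}
e_iy^1_{ij}+\sum_{t\in W_i}y^2_{jt}+y_i^4&\ge v_i&&\forall i,j,\label{eq:lpx}\\
\pi(t)+y^3_{jt}-\sum_is_i(t)y^1_{ij}&\ge0&&\forall j,t.\label{eq:lpp}
\end{align}
If its value is $V^*$, take an optimal $\bm y$ and set $\bm\lambda=\bm y$, $\bm\Lambda=\bm0$ and $\bm\delta=\bm0$. Then $F_0$ is linear with nonnegative coefficients, so \eqref{eq:SD} holds.

Conversely, take a feasible solution of \eqref{eq:cop0} with value $V^*$, and an optimal solution $\bm z^*$ of the MILP. Recall that $\bm\lambda,\bm\Lambda\ge\bm0$. Write $F_0=L+Q$, where $L$ is linear and
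\[
Q(\bm z)=\sum_\ell\Lambda_\ell(\bm h_\ell^\top\bm z)^2-\sum_{i,j}\delta_{ij}x_{ij}^2 .
\]
Letting $\tau\to0$ and $\tau\to\infty$ in $F_0(\tau\bm z)\ge0$ shows that $L$ and $Q$ are each nonnegative on the orthant. Since $F_0(\bm z^*)=V^*-\omega(\bm z^*)=0$, we get $L(\bm z^*)=Q(\bm z^*)=0$.

\emph{Step 1: the capacity multipliers.} The point $\bm z^*$ minimizes $Q$ over the orthant. The rows of family~1 vanish at $\bm z^*$, so the derivatives of $Q$ at $\bm z^*$ in $p_j(t)$ and in $\zeta_{jt}$ both equal $2G_j(t)\Lambda^3_{jt}$. If $G_j(t)>0$, one of these two coordinates is positive, and the derivative in it is zero. Also, the coefficients of $L$ are nonnegative and $L(\bm z^*)=0$, so $\lambda^3_{jt}\zeta^*_{jt}=0$. For every cell we therefore have
\begin{equation}\label{eq:cap3}
G_j(t)\Lambda^3_{jt}=0,\qquad\lambda^3_{jt}\,p_j^*(t)=\lambda^3_{jt}\,G_j(t).
\end{equation}

\emph{Step 2: a solution of the LP dual.} Define
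\[
\bm y^1=\bm\lambda^1,\qquad\bm y^2=\bm\lambda^2+\bm\Lambda^2,\qquad\bm y^3=\bm\lambda^3,\qquad\bm y^4=\bm\lambda^4+\bm\Lambda^4 .
\]
Then $\bm y\ge\bm0$, and $\sum_\ell y_\ell b_\ell=V^*$ by \eqref{eq:cap3}. Inequality \eqref{eq:lpp} holds because its left-hand side is the coefficient of $p_j(t)$ in $L$.

Fix $(i,j)$, and suppose first that $G_j(t_0)>0$ for some $t_0\in W_i$. Let $\bm z$ have $x_{ij}=1$, $p_j(t_0)=e_i$, $\phi_{lj}=s_l(t_0)e_i$ for $l\ne i$, and all other entries zero. Every row of family~1 vanishes at $\bm z$. The only nonzero row of family~3 is $(j,t_0)$, and $\Lambda^3_{jt_0}=0$. Hence
\[
0\le Q(\bm z)=\sum_{t\in W_i}\Lambda^2_{jt}+\Lambda^4_i-\delta_{ij}.
\]
The coefficient of $x_{ij}$ in $L$ gives
\[
0\le e_i\lambda^1_{ij}+\sum_{t\in W_i}\lambda^2_{jt}+\lambda_i^4+\delta_{ij}-v_i .
\]
The sum of these two inequalities is \eqref{eq:lpx}.

If instead $G_j$ vanishes on $W_i$, increase $y^1_{ij}$ and every $y^3_{jt}$ with $t\in W_i$ by the same large amount. This enforces \eqref{eq:lpx} and changes neither \eqref{eq:lpp} nor the objective. We obtain a feasible solution of the LP dual with value $V^*$, so the relaxation is exact.

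\emph{Step 3: an optimal solution of \eqref{eq:cop}.} By \eqref{eq:cap3}, the tariff \eqref{eq:dict} has $\mu_{jt}=y^2_{jt}+G_j(t)y^3_{jt}$ and $\kappa_{jt}\ge0$. Complete it with $\mu_i=y_i^4$ and $\kappa_i=0$ for $i\in\I$, and with $\bm\eta=\bm0$ and $\theta=0$. The value in \eqref{eq:cop} is $V^*$. For $(i,j)\in\E$, let $p$ attain $c_{ij}$. By \eqref{eq:lpp},
\[
c_{ij}\ge\sum_{t\in W_i}(y^1_{ij}-y^3_{jt})p(t)\ge e_iy^1_{ij}-\sum_{t\in W_i}G_j(t)y^3_{jt}.
\]
Together with \eqref{eq:lpx}, this gives $\mu_i+\mu_j(W_i)\ge w_{ij}$. All coefficients of $F$ are therefore nonnegative, and the solution is feasible and optimal.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:tight}}
\begin{proof}
In the instance below, one rejected user forces high prices on $n$ main EVSEs. The users on those EVSEs are then tempted by side EVSEs, whose occupants can afford only low access prices.

\emph{Step 1: windows, options and net values.} There are \emph{main} EVSEs indexed by $m\in[[1,n]]$ and separate \emph{side} EVSEs indexed by $d\in[[1-n,n-1]]$. Put $h=n+1$ and $T=h^2+2n-1$. Let $\tau_{m,0}=0$ and $\tau_{m,b}=bh+m$ for $b\in[[1,n]]$. There are three kinds of users.
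\begin{itemize}
\item For $m,b\in[[1,n]]$, the \emph{short user} $(m,b)$ has window $[[\tau_{m,b-1}+1,\tau_{m,b}]]$ and net value $1$. Its options are main EVSE $m$ and side EVSE $m-b$.
\item For each side EVSE $d$, its \emph{resident} has window $[[1,h^2+n+d]]$ and net value $1$. Its only option is that EVSE.
\item The \emph{long user} has window $[[1,nh]]$ and net value $n-1$. Its options are all the main EVSEs.
\end{itemize}
We use four properties of these windows.
\begin{enumerate}
\item[(P1)] All departure times are distinct. Those of the short users are distinct non-multiples of $h$ below $h^2$, that of the long user is $nh$, and those of the residents are distinct and exceed $h^2$.
\item[(P2)] For fixed $m$, the windows of the users $(m,b)$ partition $[[1,nh+m]]$, which contains the long user's window. Each of them meets that window, since $\tau_{m,n-1}+1\le nh$.
\item[(P3)] Every resident's window contains every short user's window.
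\item[(P4)] Short users with the same side EVSE have disjoint windows. Two such users have the form $(m,b)$ and $(m+u,b+u)$ with $u\ge1$, and $\tau_{m+u,b+u-1}\ge\tau_{m,b}$.
\end{enumerate}

\emph{Step 2: realization as an instance of \eqref{eq:milp}.} Let $\chi_{ij}=0$ for the options listed above, and $\chi_{ij}=1$ for all other pairs. For $t=0,1,\dots,T$ in turn, define
\[
\Delta_j(t)=\begin{cases}\Delta_j(t_i^--1)+\chi_{ij}&\text{if }t=t_i^+\text{ for some user }i,\\0&\text{otherwise.}\end{cases}
\]
This is well defined by (P1), and $0\le\Delta_j(t)\le t$ by induction. Set
\[
G_j(t)=T+1-\Delta_j(t)+\Delta_j(t-1)>0,\qquad e_i=(T+1)|W_i|,\qquad\pi(t)=1,
\]
and let $v_i$ be $e_i$ plus the stated net value. The capacities telescope to $\sum_{t\in W_i}G_j(t)=e_i-\chi_{ij}$. So $\E$ is exactly the listed set of options, $c_{ij}=e_i$, and the net values are as stated. Every served user needs the full capacity of its EVSE throughout its window.

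\emph{Step 3: the optimal assignment.} Let $\bm x^*$ place each short user on its main EVSE and each resident on its side EVSE. This is feasible and has welfare $n^2+2n-1$. An assignment without the long user reaches this value only if it serves everyone else, and by (P3) it then equals $\bm x^*$.

Suppose that the long user occupies main EVSE $m$. By (P2) and (P3), for each $b$ either the short user $(m,b)$ or the resident of side EVSE $m-b$ is unserved. These $n$ pairs of users are disjoint, so the welfare is at most $(n^2+2n-1)-n+(n-1)$. Hence $\bm x^*$ is the unique optimum and $V^*=n^2+2n-1$.

\emph{Step 4: three inequalities.} Take a tariff that is $\beta$-rational at $\bm x^*$. Let $A$ and $B$ be the sets of occupied cells on the main and side EVSEs, respectively. Each resident can opt out, and so pays an access charge of at most $1$. Therefore
\begin{equation}\label{eq:t1}
\mu(B)\le2n-1 .
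\end{equation}
The long user has welfare zero, so no deviation can give it positive welfare. By (P2), every cell it would claim on a main EVSE is occupied. Summing over the $n$ main EVSEs gives
\begin{equation}\label{eq:t2}
\mu(A)+\kappa(A)\ge n(n-1).
\end{equation}
The short users have total welfare $n^2-\mu(A)$ at $\bm x^*$. Consider the unilateral move of each of them to its side EVSE. By (P3) and (P4), these moves claim pairwise disjoint subsets of $B$. Summing the $\beta$-rationality inequalities gives
\begin{equation}\label{eq:t3}
n^2-\mu(A)\ge\beta\big(n^2-\mu(B)-\kappa(B)\big).
\end{equation}

\emph{Step 5: conclusion.} If $\beta=1$, then \eqref{eq:t3} and \eqref{eq:t1} give $\mu(A)\le2n-1+\kappa(B)$. By \eqref{eq:t2},
\[
\kappa(\Cells)\ge\kappa(A)+\kappa(B)\ge n(n-1)-(2n-1)=n^2-3n+1,
\]
which is claim~1.

If $\bm\mu\ge\sigma(\bm\mu+\bm\kappa)$, then \eqref{eq:t2} gives $\mu(A)\ge\sigma n(n-1)$, and \eqref{eq:t1} gives $\mu(B)+\kappa(B)\le(2n-1)/\sigma$. Substituting both bounds in \eqref{eq:t3} proves claim~2.

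Finally, every deviation used in Step~4 either opts out or claims only occupied cells. On those cells $p_j^*(t)=G_j(t)$, so the planned profile delivers exactly $e_i$ to the deviating user, at cost $c_{ij}$. The original CMP conventions therefore allow the same deviations at the same payments, and both claims hold under them.
\end{proof}

\end{document}
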